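\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Power-Law Multipath Channels of\\ Bounded and of Unbounded Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-coherent Rayleigh multipath channels are studied whose path variances decay as $\ell^{-\beta}$, $\beta>1$, and whose paths share a bounded, piecewise monotone Doppler spectrum. Capacity is determined at every large signal-to-noise ratio (SNR) up to multiplicative and additive constants. It is bounded if, and only if, the frequencies at which the spectrum is below $e^{-t}$ have measure $O(1/\log t)$. Capacity can thus be bounded even though the fading is perfectly predictable. If the spectrum vanishes outside a band of width $\lambda<1$ and lies between positive constants inside it, then capacity is $(1-\lambda)(\beta-1)\log\log\SNR+O(1)$.
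\end{abstract}

\section{Introduction}
This paper asks which fading processes cause the capacity of a non-coherent multipath channel to saturate at high SNR. For \emph{frequency-flat} fading, the high-SNR behavior is governed by predictability. If the fading is regular, i.e., of finite differential entropy rate, then capacity grows as $\log\log\SNR$ \cite{LM}. If it is Gaussian and can be predicted perfectly from its past, then the growth can be much faster, and it is logarithmic for bandlimited fading \cite{L05}.

For \emph{multipath} fading, Koch and Lapidoth \cite{KL08} proved that capacity is bounded under two hypotheses: the path gains are uniformly regular, and their variances decay at most geometrically. The second hypothesis cannot be dropped \cite{KL10}. Their upper bound becomes infinite when the first hypothesis fails, so it leaves open whether regularity is what makes capacity saturate. The lower bounds in \cite{DMB} show that an underspread channel performs well over a large range of SNRs, but they do not decide this question.

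We answer it for Gaussian path gains with a common, bounded, piecewise monotone spectrum and with variances that follow a power law. Regularity turns out to be far from necessary. We give a necessary and sufficient condition for bounded capacity, and we find the order of growth whenever the condition fails. For spectra that are bandlimited apart from a constant floor, and bounded away from zero in the band, we find capacity up to an additive constant.

\subsection{Channel Model}
The output at time $k=1,2,\ldots$ is
\begin{equation}
Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}x_{k-\ell}+Z_k,
\end{equation}
where the inputs $x_k$ are complex and $\{Z_k\}$ is white noise of unit variance. The noise and the path gains $\{H_k^{(0)}\},\{H_k^{(1)}\},\ldots$ are mutually independent, stationary, circularly-symmetric Gaussian processes, and they are independent of the input. Both terminals know their law but not their realization.

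Path $\ell$ has spectral density $\alpha_\ell S(\nu)$, where the \emph{Doppler spectrum} $S$ has period one and $\int_0^1S=1$. We assume that, for some $\beta>1$,
\begin{equation}
0<\inf_{\ell\ge0}\alpha_\ell(1+\ell)^\beta\le\sup_{\ell\ge0}\alpha_\ell(1+\ell)^\beta<\infty. \label{eq:profile}
\end{equation}
Such variances satisfy the decay hypothesis of \cite{KL08}. We call $S$ \emph{piecewise monotone} if a period splits into finitely many intervals on each of which $S$ is monotone.

\subsection{Channel Capacity}
Write $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$. As in \cite{KL08}, capacity means
\begin{equation}
C(\SNR)\triangleq\varliminf_{n\to\infty}\frac1n\sup I(X;Y),
\end{equation}
with the supremum taken over the input laws for which $\E\|X\|^2\le n\,\SNR$. Logarithms are natural. All our bounds hold for the upper limit as well. We do not prove a coding theorem.

\subsection{Main Result}
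Let $m(t)$ be the Lebesgue measure of $\{\nu\in[0,1):S(\nu)\le e^{-t}\}$, and let
\begin{equation}
\Psi(\SNR)\triangleq\sup_{1\le t\le\log\SNR}m(t)\log t .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:profile}, and let $S$ be bounded and piecewise monotone. There is a constant $c>0$, depending only on $\{\alpha_\ell\}$ and $S$, such that for all $\SNR\ge e$
\begin{equation}
\frac1c\,\Psi(\SNR)-c\le C(\SNR)\le c\,\Psi(\SNR)+c. \label{eq:main}
\end{equation}
In particular,
\begin{equation}
\Big(\sup_{\SNR>0}C(\SNR)<\infty\Big)\Longleftrightarrow\Big(\sup_{t\ge1}m(t)\log t<\infty\Big).
\end{equation}
\end{theorem}

For comparison, the fading is regular exactly when $\int_0^\infty m(t)\,dt<\infty$, which forces $m(t)=O(1/t)$.

For example, let $S(\nu)$ be proportional to $\exp(-\exp|\nu|^{-a})$ for $|\nu|\le1/2$. This fading is perfectly predictable for every $a>0$. Capacity is bounded for $a\le1$, and it is of order $(\log\log\SNR)^{1-1/a}$ for $a>1$. With a single path, the spectrum with $a=1$ yields a capacity of order at least $\log\SNR/\log\log\SNR$ \cite{L05}.

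Informally, a spectral notch of depth $t$ and width $m(t)$ is worth about $m(t)\log t$ nats, and the contributions of very different depths cannot be added. Section~\ref{sec:upper} proves the upper bound in \eqref{eq:main} and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:band} treats bandlimited fading.

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{sec:upper}
The proof in \cite{KL08} uses that the output variance cannot fall quickly, so that its logarithm telescopes. We apply this idea to covariance matrices, on many time scales at once.

From now on, $c$ denotes positive constants that depend only on $\{\alpha_\ell\}$ and $S$ and may change from line to line. Terms $o(n)$ may depend on the SNR but not on the input law. Matrix inequalities are in the positive semidefinite order, $\circ$ is the entrywise product, and $A_J$ is the principal submatrix of $A$ on the integer interval $J$. The inequalities of Fischer, Hadamard, Mirsky, and Oppenheim can be found in \cite{HJ}.

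\subsection{Preliminaries}
Let $R[f]$ be the Toeplitz matrix with entries $\int_0^1f(\nu)e^{\mathrm i2\pi\nu(k-k')}d\nu$, and let $R=R[S]$. Put $x_k=0$ outside $[1,n]$, and define for all integers $k,k'$
\begin{equation*}
Q_{kk'}\triangleq 1\{k=k'\}+\sum_{\ell\ge0}\alpha_\ell x_{k-\ell}x_{k'-\ell}^*,\qquad K\triangleq R\circ Q .
\end{equation*}
Given $X=x$, the output is Gaussian with covariance $K_{[1,n]}$. If $U$ is conditionally independent of $Y$ given $X$, and if $\bar K\triangleq\E[K|U]$, then the Gaussian maximum-entropy bound gives
\begin{equation}
I(X;Y)\le I(X;U)+\E\log\frac{\det\bar K_{[1,n]}}{\det K_{[1,n]}}. \label{eq:genie}
\end{equation}

The last term changes by at most $cn$ if $\alpha_\ell$ and $S$ are multiplied by factors lying between positive constants. In bounding it we may therefore assume that $\alpha_\ell=(1+\ell)^{-\beta}$. We may also replace $S$ by a normalized version of $\min\{S,s_0\}$. For small $s_0>0$, every monotone piece of positive integral then has a flat top. Hence there is a $\delta_0>0$ such that, with
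\begin{equation*}
S_*(\nu)\triangleq\inf_{|\nu'-\nu|\le\delta_0}S(\nu'),\qquad S_\delta(\nu)\triangleq\sup_{|\nu'-\nu|\le\delta}S_*(\nu'),
\end{equation*}
we have $S=S_{\delta_0}$ almost everywhere.

Since $\alpha_\ell\le(1+i)^\beta\alpha_{\ell+i}$ for $i\ge0$, and since $\alpha*\alpha\le c\alpha$,
\begin{equation}
Q_J\le(1+i)^\beta Q_{J+i},\qquad\sum_{i\ge0}\alpha_iQ_{J-i}\le cQ_J. \label{eq:mono}
\end{equation}
The same inequalities hold for $K$.

Let $D$ be the diagonal matrix with entries $D_k=e^{\lceil\log Q_{kk}\rceil}$, $1\le k\le n$. Because $S$ is bounded, $K_J\le cD_J$. By \eqref{eq:mono}, the increments of $\log D_k$ are integers not smaller than $-c$, and their sum is at most $1+\log(1+\|x\|^2)$. A nonnegative integer random variable of mean $a$ has entropy at most $1+a$, so
\begin{equation}
H(D)\le cn+o(n). \label{eq:HD}
\end{equation}
We shall work with
\begin{align*}
F_t(J)&\triangleq\log\det(K_J+e^{-t}D_J),\\
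\mu(t)&\triangleq\int_0^1\frac{e^{-t}}{S(\nu)+e^{-t}}\,d\nu\le c\big(m(t/2)+e^{-t/2}\big),
\end{align*}
where $m$ refers to the original spectrum.

\begin{lemma}\label{lem:count}
If $A\ge0$ has unit diagonal, then
\begin{equation*}
e^{-t}\tr(R_J\circ A+e^{-t}I)^{-1}\le\mu(t)|J|,
\end{equation*}
and likewise for the transpose of $R$. Consequently, $e^{-t}\tr[D_J(K_J+e^{-t}D_J)^{-1}]\le e\mu(t)|J|$.
\end{lemma}
\begin{IEEEproof}
The eigenvalues of $R_J\circ A$ are majorized by those of $R_J$ \cite{BS}. The latter are $\int S|\hat u_i|^2$, where the Fourier transforms of the eigenvectors satisfy $\sum_i|\hat u_i|^2=|J|$. Thus $\tr f(R_J\circ A)\le|J|\int f(S)$ for convex $f$. Take $f(z)=e^{-t}/(z+e^{-t})$. For the last claim, normalize $Q_J$ to unit diagonal and use $D_k\le eQ_{kk}$.
\end{IEEEproof}

\begin{lemma}\label{lem:widen}
Let $A\ge0$ be $n\times n$, let $\Lambda>0$ be diagonal, and put $\Phi(f)=\log\det(\Lambda+R[f]\circ A)$. For $0<\delta\le\delta_0$,
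\begin{equation*}
\Phi(S_{\delta_0+\delta})-\Phi(S)\le\frac{\delta}{\delta_0}\sum_{k=1}^n\log\Big(1+c\frac{A_{kk}}{\Lambda_{kk}}\Big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The functional $\Phi$ is increasing. It is invariant under translations of $f$, which act by diagonal unitary conjugation. Adding a given positive semidefinite matrix raises $\log\det$ less when the matrix to which it is added is larger. Hence
\begin{equation*}
\Phi(\max\{f,g\})+\Phi(\min\{f,g\})\le\Phi(f)+\Phi(g).
\end{equation*}
For $a\ge\delta$, the two functions $S_a(\cdot\pm\delta)$ have maximum $S_{a+\delta}$ and minimum at least $S_{a-\delta}$. So $\Phi(S_{a+\delta})+\Phi(S_{a-\delta})\le2\Phi(S_a)$. The increment to be bounded is therefore the smallest of $\lfloor\delta_0/\delta\rfloor+1$ consecutive increments. Their sum is at most $\Phi(\sup S)-\Phi(0)$.
\end{IEEEproof}

\subsection{Cutting Time into Windows}
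\begin{lemma}\label{lem:cut}
Let $t$ be sufficiently large and $W\ge t^5$. Partition the integers into intervals of length $W$ with a uniformly distributed offset, and intersect these with $[1,n]$. For every $x$, the mean of $\sum_JF_t(J)-F_t([1,n])$ over the offset is at most $cn/t+o(n)$.
\end{lemma}
\begin{IEEEproof}
Let $r=\lceil t\rceil$ and $b=\lceil2t^2\rceil$. Let $g$ be the indicator of $[0,W-r(b-1))$ convolved $r$ times with the uniform law on $\{0,\ldots,b-1\}$. Then $0\le g\le1$ is supported on $[0,W)$ and equals one at all but $2rb$ of these points. The function $f=|\hat g|^2/W$ has mass at most one. Its mass on $t^{-2}\le|\nu|\le1/2$ is at most $(2bt^{-2})^{-2r}\le e^{-2t}$. Therefore
\begin{equation*}
S*f\le S_{\delta_0+t^{-2}}+ce^{-2t}.
\end{equation*}

Put $K_J'=\diag(g)K_J\diag(g)$, with $g$ placed on the window containing $J$. The block-diagonal matrix with blocks $K'_J$ has mean $R[S*f]\circ Q$ over the offset. By concavity of $\log\det$ and Lemma~\ref{lem:widen}, the mean of $\sum_J\log\det(K'_J+e^{-t}D_J)$ is at most $F_t([1,n])+cn/t$.

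The matrices $K'_J+e^{-t}D_J$ and $K_J+e^{-t}D_J$ both lie between $e^{-t}D_J$ and $cD_J$. They agree after deleting $2rb$ rows and the corresponding columns. Their log-determinants thus differ by at most $ct^4$. There are at most $n/W+2$ windows, which proves the claim.
\end{IEEEproof}

The next lemma shows that a small rate suffices to describe $Q$ on every window up to a polynomial factor.

\begin{lemma}\label{lem:track}
There is a $\kappa=\kappa(\beta)$ with the following property. For $2\le W\le n$, some function of $X$ of entropy at most $cn/W+o(n)$ determines, together with $D$, matrices $\hat Q_J$ such that
\begin{equation}
Q_J\le\hat Q_J\le W^\kappa(Q_J+e^{-W}D_J) \label{eq:track}
\end{equation}
for all intervals $J\subset[1,n]$ of length at most $W$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat $J_i=[i,i+W)$. Put $A_i=Q_{J_i}+e^{-W}\diag Q_{J_i}$. Split the indices into runs of length $P=W^6$, and let $B_i$ be the sum of the $A_{i'}$ with $i'\le i$ in the run of $i$. By \eqref{eq:mono}, $A_i\le B_i\le P^{\beta+1}A_i$.

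Cut each run greedily into segments on which $\log\det B_i$ increases by at most one. Since $B_i$ is increasing, the last matrix $B$ of a segment satisfies $B_i\le B\le eB_i$ throughout that segment. By \eqref{eq:mono}, the run starting at $i$ has at most
\begin{equation*}
cW\log W+\log\det A_{i+P}-\log\det A_i
\end{equation*}
segments. This telescopes, so the expected total number of segments is at most $c(n/P)W\log W+o(n)$.

For each segment we describe its length and a matrix $\hat Q$ with $B\le\hat Q\le2B$. After normalization by $D$ on the segment's last window, $B$ has entries of modulus at most $2P^{\beta+1}$ and eigenvalues at least $e^{-W-1}$. Rounding the entries and adding a small multiple of the identity thus takes $cW^3$ nats per segment.
\end{IEEEproof}

\subsection{Scales and Deep Blocks}
Let $t_j=2^{2^j}$ and $W_j=t_j^5$. Fix a large constant $j_0$, and let $j_1$ be the least index with $t_{j_1}\ge\log\SNR$. We may assume that $j_1>j_0$, since otherwise the SNR is at most $c$. Writing $\Psi$ for $\Psi(\SNR)$, we have
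\begin{equation}
\mu(t_j/8)\log t_j\le c(1+\Psi),\qquad j_0-1\le j<j_1. \label{eq:muPsi}
\end{equation}
Draw one offset uniformly modulo $W_{j_1+1}$, independently of everything else. It defines nested partitions $\W_j$ of $[1,n]$ into windows of length $W_j$, truncated at both ends of $[1,n]$.

For $j_0\le j<j_1$, call a block $B\in\W_{j+2}$ \emph{deep} if it contains a window $J\in\W_{j+1}$ for which $D_J^{-1/2}K_JD_J^{-1/2}$ has an eigenvalue below $e^{-t_j/2}$. The maximal deep blocks, taken over all $j$, are disjoint.

For a block $B=[b,b+L)$ in $\W_{j+2}$, abbreviate
\begin{equation*}
t=t_j,\quad s=t_{j-1}=\sqrt t,\quad W=t^{10},\quad L=t^{20},
\end{equation*}
and put $B^+=[b-L,b+L)$. Let $\phi(i)$ be the smallest eigenvalue of $K_{[i,i+W)}$. Call $B$ \emph{settled} if it is not truncated, $B^+\subset[1,n]$, and both $\log\phi(i)$ and $\log Q_{ii}$ increase by at most $t/20$ from $i=b-L$ to $i=b+L$.

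By \eqref{eq:mono}, these increments are at least $-\beta\log(1+2L)$. Their sums over the blocks telescope to at most $2\log(1+\|x\|^2)$. By Markov's inequality, the unsettled blocks of $\W_{j+2}$ have expected total length at most
\begin{equation}
cn\,(\log t_j)/t_j+o(n). \label{eq:unsettled}
\end{equation}

Apply Lemma~\ref{lem:track} with each of the lengths $2W_{j+2}$, $j_0-1\le j<j_1$. The next lemma says that near a deep block the input is essentially confined to a subspace of small dimension.

\begin{lemma}\label{lem:rank}
If $B$ is deep and settled, then $\hat Q_{B^+}\le e^{-t/8}D_{B^+}$ as quadratic forms on a subspace of codimension at most $4L\mu(t/8)+2W$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:mono}, and because $j_0$ is large, $\phi$ varies by a factor of at most $e^{t/16}$ on $[b-L,b+L]$, and so does $D$ on $B^+$. As $B$ is deep, $\phi(b+L)\le e^{-3t/8}D_b$.

Take a unit eigenvector for $\phi(b+L)$, and let $u_i$ be its translate to $[i,i+W)$. Let $A_0$ be the sum of $u_iu_i^\dagger$ over the translates contained in $B^+$, and put $\Xi=R_{B^+}^{\mathsf T}\circ A_0\ge0$. By \eqref{eq:mono},
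\begin{align}
\tr(Q_{B^+}\Xi)&=\tr(K_{B^+}A_0)\nonumber\\
&\le2L(1+2L)^\beta\phi(b+L)\le e^{-t/3}D_b. \label{eq:Xi}
\end{align}
The sum of $u_iu_i^\dagger$ over \emph{all} integers $i$, restricted to $B^+$, has unit diagonal. It differs from $A_0$ only in the first and last $W$ coordinates. By Lemma~\ref{lem:count} and the min-max principle, $\Xi$ has at most $4L\mu(t/8)+2W$ eigenvalues below $e^{-t/8}$.

On the span of the remaining eigenvectors, \eqref{eq:Xi} gives $Q_{B^+}\le e^{-5t/24}D_bI\le e^{-t/7}D_{B^+}$. The claim now follows from \eqref{eq:track}.
\end{IEEEproof}

\subsection{The Side Information}
For every maximal deep block $B$ that is settled, we describe the remote and the recent inputs separately.

Put $\xi_h=(x_h,\ldots,x_{h+W_{j-1}-1})^{\mathsf T}$ and
\begin{equation*}
O_B=I+\sum_{h<b-L}\alpha_{b-h}\xi_h\xi_h^\dagger .
\end{equation*}
The entries of $O_B$ have modulus at most $e^{t/16}D_b$. Given $D$, a matrix $\hat O_B$ with $O_B\le\hat O_B\le O_B+e^{-t}D_bI$ can thus be described with $cW_{j-1}^2t\le cL$ nats.

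Let $U_0$ consist of the offset, $D$, the descriptions from Lemma~\ref{lem:track}, the labels ``deep'' and ``settled'' of all blocks, and the matrices $\hat O_B$. By \eqref{eq:HD}, and because $\sum_j1/W_j<\infty$, its entropy is at most $cn+o(n)$.

To obtain $U$, append to $U_0$ the vectors $X_{B^+}+N_B$ for the same blocks $B$. Given $(X,U_0)$, the $N_B$ are independent centered Gaussian vectors of covariance
\begin{equation}
\Sigma_B=(2L)^{-\kappa}\hat Q_{B^+}+e^{-s}D_{B^+}\le Q_{B^+}+2e^{-s}D_{B^+}. \label{eq:Sigma}
\end{equation}
Since $X_{B^+}X_{B^+}^\dagger\le\hat Q_{B^+}$, block $B$ adds at most $\log\det(I+\Sigma_B^{-1}\hat Q_{B^+})$ to the mutual information. The eigenvalues of $\Sigma_B^{-1}\hat Q_{B^+}$ are at most $(2L)^\kappa$. By Lemma~\ref{lem:rank}, at most $4L\mu(t/8)+2W$ of them exceed one. By \eqref{eq:muPsi}, the block therefore adds at most $cL(1+\Psi)$. As the blocks are disjoint,
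\begin{equation}
I(X;U)\le cn(1+\Psi)+o(n). \label{eq:IXU}
\end{equation}

Define
\begin{equation*}
\Delta_t(J)\triangleq\log\det(\bar K_J+e^{-t}D_J)-F_t(J).
\end{equation*}
Since $\bar K_J\le cD_J$, we always have
\begin{equation}
\Delta_t(J)\le(t+c)|J|. \label{eq:trivial}
\end{equation}

\begin{lemma}\label{lem:inside}
If $B\in\W_{j+2}$ is a maximal deep block and is settled, then $\E[\Delta_s(J)|U_0]\le c|J|$ for all $J\in\W_{j-1}$ inside $B$.
\end{lemma}
\begin{IEEEproof}
Let $J$ start at $i$. For a vector $v$ on $B^+$, put
\begin{equation*}
G(v)=R_J\circ\sum_{h=b-L}^{i}\alpha_{i-h}v^{(h)}v^{(h)\dagger},
\end{equation*}
where $v^{(h)}$ is the segment of $v$ of length $|J|$ starting at $h$. For $h<b-L$ we have $2^{-\beta}\le\alpha_{i-h}/\alpha_{b-h}\le1$. Hence
\begin{equation}
K_J\le R_J\circ\hat O_B+G(X)\le c(K_J+e^{-s}D_J). \label{eq:split}
\end{equation}
By \eqref{eq:Sigma} and the second part of \eqref{eq:mono}, the positive definite matrix $G_0=\E[G(N_B)|U_0]$ is also at most $c(K_J+e^{-s}D_J)$. The matrix
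\begin{equation*}
A=R_J\circ\hat O_B+2G(X+N_B)+G_0+e^{-s}D_J
\end{equation*}
is a function of $U$, and $G(X)\le2G(X+N_B)+2G(N_B)$. So $\bar K_J+e^{-s}D_J\le A+2\E[G(N_B)|U]$. Because $A\ge G_0$,
\begin{equation*}
\Delta_s(J)\le\log\det A-F_s(J)+2\tr\big(G_0^{-1}\E[G(N_B)|U]\big).
\end{equation*}
Given $U_0$, the trace has mean $|J|$. By \eqref{eq:split}, $\E[A|X,U_0]\le c(K_J+e^{-s}D_J)$. Jensen's inequality completes the proof.
\end{IEEEproof}

\subsection{Summing over the Scales}
For $J\in\W_{j+1}$, let $\Theta_j(J)=\Delta_{t_{j+1}}(J)-\Delta_{t_j}(J)$. Put $K'=K_J+e^{-t_{j+1}}D_J$, define $\bar K'$ likewise, and put $\Lambda=(e^{-t_j}-e^{-t_{j+1}})D_J$. Then
\begin{equation*}
\Theta_j(J)=\log\det(I+\Lambda K'^{-1})-\log\det(I+\Lambda\bar K'^{-1}).
\end{equation*}
By \eqref{eq:track}, $\bar K'\le aK'$ with $0\le\log a\le c\log t_j$. We apply $\log\frac{1+z}{1+z/a}\le\frac{z}{1+z}\log a$ to the eigenvalues $z$ of $\Lambda K'^{-1}$. Lemma~\ref{lem:count} and \eqref{eq:muPsi} then give
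\begin{equation}
\Theta_j(J)\le c|J|\mu(t_j)\log t_j\le c|J|(1+\Psi). \label{eq:theta1}
\end{equation}
If $j\ge j_0$ and $J$ lies in no deep block, we have the better bound
\begin{equation}
\Theta_j(J)\le\tr(\Lambda K'^{-1})\le e^{-t_j/2}|J|. \label{eq:theta2}
\end{equation}
Let $J'$ range over the windows of $\W_j$ inside $J$. Fischer's inequality yields
\begin{align}
\Delta_{t_{j+1}}(J)\le{}&\Theta_j(J)+\sum_{J'}\Delta_{t_j}(J')\nonumber\\
&+\Big(\sum_{J'}F_{t_j}(J')-F_{t_j}(J)\Big), \label{eq:rec}
\end{align}
and it shows that the term in parentheses is nonnegative.

We return to \eqref{eq:genie}. Since $K\ge I$ and $e^{-t_{j_1}}\E\tr D\le cn$, its last term is at most $\E\Delta_{t_{j_1}}([1,n])+cn$. Split $[1,n]$ into the windows of $\W_{j_1}$ by Fischer's inequality, and then apply \eqref{eq:rec} repeatedly. Inside a maximal deep block of $\W_{j+2}$, stop at the windows of $\W_{j-1}$. Elsewhere, stop at those of $\W_{j_0}$. Four kinds of terms arise.
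\begin{enumerate}
\item By Fischer's inequality and Lemma~\ref{lem:cut}, the differences of $F_{t_j}$ at scale $j$ have an expected sum of at most $cn/t_j+o(n)$.
\item By \eqref{eq:theta2}, the terms $\Theta_j(J)$ for which $J$ lies in no deep block sum to at most $cn$.
\item Inside a maximal deep block of $\W_{j+2}$, only $\Theta_{j-1}$, $\Theta_j$, and $\Theta_{j+1}$ occur. By \eqref{eq:theta1}, all such terms sum to at most $cn(1+\Psi)$.
\item Each window at which we stop contributes a term $\Delta$. Outside deep blocks these sum to at most $cn$ by \eqref{eq:trivial}. In settled maximal deep blocks their expected sum is at most $cn$ by Lemma~\ref{lem:inside}. In the unsettled ones it is at most $\sum_jcn\,t_j^{-1/2}\log t_j+o(n)$ by \eqref{eq:unsettled} and \eqref{eq:trivial}.
\end{enumerate}
The sums over $j$ converge. Together with \eqref{eq:IXU}, we obtain $I(X;Y)\le cn(1+\Psi)+o(n)$, which is the upper bound in \eqref{eq:main}.

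\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{sec:lower}
The transmitter lets its power grow exponentially across a frequency band, and the receiver undoes this. The effect is to multiply the Doppler spectrum by an exponential, which concentrates it. Geometrically growing powers in \emph{time} were used in \cite{KL10}. Bounding mutual information by a coherent term minus a penalty, as we do next, is standard; see, e.g., \cite{DSBS}.

\begin{lemma}\label{lem:tilt}
Let $0<2\delta<w<1$, let $\gamma,\eta>0$, and let $\nu_0$ be real with $\eta e^{\gamma(w-\nu_0)}\le\SNR$. Put $\tilde S(\nu)=\eta e^{-\gamma\nu}S(\nu)$ for real $\nu$. Then, for any integrable Doppler spectrum $S$,
\begin{align}
C(\SNR)\ge{}&(w-2\delta)\Big(\log\int_{|\nu-\nu_0|<\delta}\!\alpha_0\tilde S(\nu)\,d\nu-1\Big)\nonumber\\
&-\sum_{\ell\ge0}\int_{|\nu-\nu_0|<w}\!\log\big(1+\alpha_\ell\tilde S(\nu)\big)d\nu. \label{eq:tilt}
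\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\Phi_1,\Phi_2\ge0$ be $n\times n$ circulant matrices. At the frequency $f\in\mathbb Z/n$, taken modulo one, let $\Phi_1^2$ have the eigenvalue $\SNR\,e^{\gamma(f-w)}$ if $f\in[0,w)$. Let $\Phi_2^2$ have the eigenvalue $\eta e^{\gamma(w-f)}/\SNR\le1$ if $f\in[\nu_0,\nu_0+w)$. All other eigenvalues are zero.

Send $X=\Phi_1\xi$ with $\xi$ standard Gaussian. The receiver applies $\Phi_2$ and adds noise of covariance $I-\Phi_2^2$. It obtains $Y'=G\xi+Z'$, where $Z'$ is white, $G=\Phi_2H\Phi_1$, and $H$ is the channel matrix. Hence $I(X;Y)\ge h(Y'|G)-h(Y'|\xi)$, which equals
\begin{equation}
\E\log\det(I+GG^\dagger)-\E\log\det\big(I+\mathrm{Cov}(G\xi|\xi)\big). \label{eq:LG}
\end{equation}

We first make the channel cyclic. By Mirsky's inequality, $A\mapsto\log\det(I+AA^\dagger)$ is $\sqrt n$-Lipschitz in the Frobenius norm on matrices with $n$ rows. So \eqref{eq:LG} changes by $o(n)$ if $H$ is replaced by a jointly Gaussian $\tilde H$ with $\E\|H-\tilde H\|_{\mathrm F}^2=o(n)$. Let $\tilde H$ have cyclic delays $0\le\ell<n$ and gains
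\begin{equation*}
\sum_{j=0}^{n-1}\sqrt{\alpha_\ell\sigma_j}\,\zeta_{\ell j}e^{\mathrm i2\pi jk/n},\qquad\sigma_j=\int_{j/n}^{(j+1)/n}S,
\end{equation*}
with independent standard Gaussian $\zeta_{\ell j}$. These gains have covariance $\alpha_\ell\tilde R$, where $\tilde R$ is circulant.

In trace norm, $\|R-\tilde R\|_1=o(n)$. This is immediate for trigonometric polynomials. It extends by approximation, since both matrices are linear in $S$ and have trace norm at most $n\int|S|$. The inequality $\|R^{1/2}-\tilde R^{1/2}\|_{\mathrm F}^2\le\|R-\tilde R\|_1$ of \cite{PS}, together with $\sum_{\ell<n}\ell\alpha_\ell=o(n)$, gives the required coupling.

Now $G=\sum_{\ell,j}\zeta_{\ell j}G_{\ell j}$. A shift by $\nu$ from the input band into the output band has $|\nu-\nu_0|<w$, and the filters give it the power gain $\eta e^{-\gamma\nu}$. By the inequalities of Hadamard and Jensen, the second term of \eqref{eq:LG} is at most
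\begin{multline*}
\sum_{\ell,j}\log(1+\|G_{\ell j}\|_{\mathrm F}^2)\\
\le\sum_\ell\sum_{|j/n-\nu_0|<w}\log\big(1+n\alpha_\ell\sigma_j\eta e^{-\gamma j/n}\big).
\end{multline*}
After division by $n$, this tends to the sum in \eqref{eq:tilt} by dominated convergence.

By the Cauchy--Binet formula, $\log\det(I+GG^\dagger)$ is subharmonic in each $\zeta_{\ell j}$. Setting some of these variables to zero therefore cannot increase its mean. Keep those with $\ell=0$ and $|j/n-\nu_0|<\delta$, where $j$ is taken modulo $n$. Then multiply $G$ on the right by the projection $\Pi$ onto the frequencies in $[\delta,w-\delta)$, which cannot increase the determinant.

What remains is $\diag(g)\Pi$, where the $g_k$ are Gaussian with a common variance that tends to the first integral in \eqref{eq:tilt}. By concavity of the logarithm, the log-determinant is at least $\sum_k\Pi_{kk}\log(1+|g_k|^2)$. Finally, $\Pi_{kk}\to w-2\delta$ and $\E\log|g_k|^2\ge\log\E|g_k|^2-1$.
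\end{IEEEproof}

Fix $1\le t\le\log\SNR$. Since $S$ is piecewise monotone, $S\le e^{-t}$ on an interval of some length $2w\ge m(t)/c$. Modulating the output translates $S$, so we may take this interval to be $(0,2w)$. We may assume that $t$ is large and $w\log t\ge1$, because otherwise $m(t)\log t\le c$.

The function $\psi(\gamma)=\log\int_0^\infty e^{-\gamma\nu}S(\nu)\,d\nu$ is convex and decreasing, and $-\gamma\le\psi(\gamma)\le1$ for $\gamma\ge1$. Its slope on $[t/4,t/2]$ thus lies in $[-3,0]$. Along a grid of spacing $h=\sqrt t$ in this interval there are at least $h/5$ second differences, and they sum to at most $3h$. So for some $\gamma\in[t/4,t/2]$,
\begin{equation*}
\psi(\gamma+h)+\psi(\gamma-h)-2\psi(\gamma)\le15 .
\end{equation*}
Put $\nu_0=(\psi(\gamma)-\psi(\gamma+h))/h$. The probability density $f(\nu)=e^{-\gamma\nu-\psi(\gamma)}S(\nu)$ on $(0,\infty)$ satisfies
\begin{equation*}
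\int e^{-h(\nu-\nu_0)}f=1,\qquad\int e^{h(\nu-\nu_0)}f\le e^{15}.
\end{equation*}
With $\delta=t^{-1/4}$, its mass outside $|\nu-\nu_0|<\delta$ is therefore at most $c\exp(-t^{1/4})$. Its mass on $(0,2w)$ is at most $e^{-t/2}$. It follows that $\nu_0\ge2w-\delta\ge w$.

We apply Lemma~\ref{lem:tilt} with $\eta=\delta^{1-\beta}e^{-\psi(\gamma)}\le e^t\le\SNR$, so that $\tilde S=\delta^{1-\beta}f$ on $(0,\infty)$. The first term of \eqref{eq:tilt} is at least $(\beta-1)(w/8)\log t-c$. In the second term, the range $|\nu-\nu_0|\ge\delta$ contributes at most $c\delta^{1-\beta}\exp(-t^{1/4})\le c$. By Jensen's inequality, the remaining range contributes at most
\begin{equation*}
\sum_\ell2\delta\log(1+\alpha_\ell\delta^{-\beta})\le2\int_0^\infty\log(1+cz^{-\beta})\,dz<\infty .
\end{equation*}
Thus $C(\SNR)\ge m(t)(\log t)/c-c$. Taking the supremum over $t$ completes the proof of Theorem~\ref{thm:main}.

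\section{Multipath Channels with Bandlimited Fading}\label{sec:band}
If $S$ vanishes on an interval, then Theorem~\ref{thm:main} gives a capacity of order $\log\log\SNR$. We now determine the leading coefficient for a spectrum with sharp band edges. We also allow a spectral floor $\epsilon$. For $\epsilon>0$ the fading is regular, and capacity is bounded by \cite{KL08}.

\begin{theorem}\label{thm:band}
Assume \eqref{eq:profile}. Let $S$ lie between two positive constants on an interval of length $0<\lambda<1$ and vanish on the rest of the period. Let path $\ell$ have spectral density $\alpha_\ell(S+\epsilon)$ with $\epsilon\ge0$, and suppose that $\Gamma\triangleq\min\{\SNR,1/\epsilon\}\ge3$, where $1/0=\infty$. Then
\begin{equation}
\big|C(\SNR)-(1-\lambda)(\beta-1)\log\log\Gamma\big|\le c, \label{eq:band}
\end{equation}
where $c$ depends neither on the SNR nor on $\epsilon$.
\end{theorem}

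In particular, capacity saturates at $(1-\lambda)(\beta-1)\log\log(1/\epsilon)+O(1)$. For the same channel, the upper bound of \cite[Prop.~4]{KL10} is $(1-\lambda)\log(1/\epsilon)+O(1)$.

To interpret \eqref{eq:band}, note that the paths of delay beyond $\log\Gamma$ carry a power of order $(\log\Gamma)^{1-\beta}$. Up to a constant, capacity is the flat-fading pre-log $1-\lambda$ times the logarithm of the signal-to-interference ratio caused by these paths.

\subsection{Lower Bound}
We may assume that the band is $[0,\lambda]$ and that $\Gamma$ is large. Apply Lemma~\ref{lem:tilt} to $S+\epsilon$ with
\begin{equation*}
w=1-\lambda,\quad\nu_0=0,\quad\gamma=\tfrac12\log\Gamma,\quad\delta=1/\gamma,\quad\eta=\gamma^\beta .
\end{equation*}
Then $\eta e^{\gamma w}\le\Gamma$. The first term of \eqref{eq:tilt} is at least $(1-\lambda)(\beta-1)\log\gamma-c$. The floor contributes at most $c\epsilon\Gamma\le c$ to the second term. Since $S$ vanishes on $(-w,0)$, the rest of that term is at most
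\begin{equation*}
\int_0^\infty\!\!\int_0^\infty\log(1+cz^{-\beta}e^{-y})\,dy\,dz<\infty ,
\end{equation*}
as is seen by substituting $y=\gamma\nu$ and $z=(1+\ell)/\gamma$.

\subsection{Upper Bound}
We use the duality bound of \cite{LM}. Our output law is autoregressive, with random and slowly varying coefficients. All matrices are now $n\times n$. Let $T$ be the non-cyclic unit delay, and let $M=\diag(e^{\mathrm i2\pi k/n})$. For an integer $1\le p\le n$, put $q=\lfloor n/p\rfloor$, $w_\ell=e^{-2\ell/p}/p$, and
\begin{equation*}
\mathcal B(A)\triangleq\sum_{\ell=0}^{n-1}\sum_{j=0}^{q-1}\frac{w_\ell}{q}\,M^jT^\ell A\,(M^jT^\ell)^\dagger .
\end{equation*}

\begin{lemma}\label{lem:ar}
If $Y'\in\mathbb C^n$ has a density and finite second moments, then
\begin{align*}
h(Y')\le{}&\E\log\det\big(I+\mathcal B(Y'Y'^\dagger)\big)\\
&+cn+2p\log(1+\E\|Y'\|^2).
\end{align*}
\end{lemma}
\begin{IEEEproof}
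Let $P=\sum_{\ell,j}\sqrt{w_\ell/q}\,\zeta_{\ell j}M^jT^\ell$ with independent standard Gaussian $\zeta_{\ell j}$. Then
\begin{equation*}
r(y)=\pi^{-n}\E\big[|\det P|^2e^{-\|Py\|^2}\big]
\end{equation*}
is a probability density, so $h(Y')\le-\E\log r(Y')$.

Write $Py=A\zeta$ and $N=I+AA^\dagger=I+\mathcal B(yy^\dagger)$. Absorbing the exponential into the law of $\zeta$ gives
\begin{equation*}
r(y)=\pi^{-n}(\det N)^{-1}\,\E'|\det P|^2,
\end{equation*}
where under $\E'$ the vector $\zeta$ is Gaussian with covariance $(I+A^\dagger A)^{-1}$. Let $\Sigma$ be the resulting covariance of $\zeta_0=(\zeta_{0j})_j$. By Jacobi's identity for complementary minors, $\det\Sigma=\det N'/\det N$, where $N'$ is $N$ without the terms $\ell=0$.

Since the weights are geometric, $N'=I+e^{-2/p}T(N-I)T^\dagger$. The determinant of $I+T(N-I)T^\dagger$ is that of $N_{[1,n-1]}$, which is at least $\det N/N_{nn}$. Therefore
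\begin{equation}
\log\det\Sigma\ge-2n/p-\log(1+\|y\|^2). \label{eq:detSigma}
\end{equation}

The matrix $P$ is triangular. Its diagonal entries are $p^{-1/2}v_k^\dagger\zeta_0$, where the $v_k\in\mathbb C^q$ are unit vectors with $\sum_kv_kv_k^\dagger=(n/q)I$. The Gaussian law of covariance $(n/q)\Sigma$ has relative entropy at most $n$ with respect to that of covariance $\Sigma$. Changing to it and applying Jensen's inequality twice, we get
\begin{align*}
\log\E'|\det P|^2&\ge\sum_{k}\log\Big(\frac{n}{pq}v_k^\dagger\Sigma v_k\Big)-2n\\
&\ge\frac nq\log\det\Sigma-2n .
\end{align*}
The lemma follows from \eqref{eq:detSigma} and $n/q\le2p$.
\end{IEEEproof}

The argument that follows uses the covariance of $Y$ given $X$ only up to constant factors. In the auxiliary matrices we therefore take $\alpha_\ell=(1+\ell)^{-\beta}$ and let $S$ equal $1/\lambda$ on its band, so that Lemma~\ref{lem:widen} holds with $\delta_0=\lambda/2$. For a nonnegative sequence $a$, put
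\begin{align*}
G^a&=\sum_\ell a_\ell T^\ell xx^\dagger T^{\dagger\ell},\\
K^a&=I+\epsilon\diag G^a+R\circ G^a .
\end{align*}
Let $K=K^\alpha$ and $Q=I+G^\alpha$, and define $D$ from $Q$ as before.

Choose $p=\lceil(\log\Gamma)/\delta_0\rceil$. Let $\tilde\alpha$ be the convolution of $\alpha$ with the sequence $e^{-\ell/p}/p$, and let $\tilde K=K^{\tilde\alpha}$. Then
\begin{equation}
w*\alpha\le\tilde\alpha,\qquad w*\tilde\alpha\le2\tilde\alpha,\qquad\tilde\alpha\le cp^{\beta-1}\alpha. \label{eq:conv}
\end{equation}
For the last inequality, split the convolution at $\ell/2$ to get $\tilde\alpha_\ell\le c\alpha_\ell+ce^{-\ell/(2p)}/p$.

Given $X$, let $\tilde Y$ and $V$ be centered Gaussian vectors with covariances $\tilde K$ and $D$, independent of each other and of $Y$. By \eqref{eq:conv},
\begin{equation*}
\mathcal B(K+\tilde K)\le c\big(I+\epsilon\diag G^{\tilde\alpha}+R[S_{\delta_0+1/p}]\circ G^{\tilde\alpha}\big).
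\end{equation*}
Apply Lemma~\ref{lem:widen} with $A=G^{\tilde\alpha}$ and $\Lambda=I+\epsilon\diag A$. As $A_{kk}/\Lambda_{kk}\le\min\{A_{kk},1/\epsilon\}$, the bound in that lemma has mean at most $(cn/p)\log(1+c\Gamma)\le cn$. Lemma~\ref{lem:ar} and Jensen's inequality now yield
\begin{equation}
\max\{h(\tilde Y),h(Y+\tilde Y)\}\le\E\log\det\tilde K+cn+o(n). \label{eq:htilde}
\end{equation}
In particular, $I(X;\tilde Y)\le cn+o(n)$.

Since $\tilde Y$ is independent of $(V,Y,D)$ given $X$, we have $I(V;\tilde Y|Y+V,D)\le I(X;\tilde Y)$. Moreover, $V$ is independent of $(Y,\tilde Y)$ given $D$. Hence
\begin{align*}
I(V;Y+V|D)&\ge I(V;Y+\tilde Y+V|D)-I(X;\tilde Y)\\
&\ge h(Y+\tilde Y+V|X)-h(Y+\tilde Y)\\
&\quad-I(X;\tilde Y)\\
&\ge\E\log\det(I+D\tilde K^{-1})-cn-o(n),
\end{align*}
where the last step uses \eqref{eq:htilde}. By \eqref{eq:conv}, $\tilde K^{-1}\ge\theta K^{-1}$ with $\theta=p^{1-\beta}/c$. We substitute into
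\begin{equation*}
h(Y)\le H(D)+h(Y+V|D)-I(V;Y+V|D).
\end{equation*}
Using \eqref{eq:HD}, $h(Y+V|D)\le\E\log\det D+cn$, and $h(Y|X)\ge\E\log\det K-cn$, we obtain
\begin{equation}
I(X;Y)\le\E\log\frac{\det D}{\det(K+\theta D)}+cn+o(n). \label{eq:last}
\end{equation}

Finally, $K+\theta D\ge(R+\theta I)\circ Q$. Oppenheim's inequality gives
\begin{align*}
\det(K+\theta D)&\ge\det(R+\theta I)\prod_kQ_{kk}\\
&\ge e^{-n}\det(R+\theta I)\det D .
\end{align*}
As in the proof of Lemma~\ref{lem:count},
\begin{equation*}
\log\det(R+\theta I)\ge n\int_0^1\log(S+\theta)\ge n(1-\lambda)\log\theta .
\end{equation*}
So \eqref{eq:last} implies $C(\SNR)\le(1-\lambda)(\beta-1)\log p+c$, which completes the proof of Theorem~\ref{thm:band}.

\emph{Note:} Both upper bounds use that a delay by $i$ symbols costs at most a power of $i$ in \eqref{eq:mono}. They do not cover geometrically decaying variances, and we have not determined which Doppler spectra give bounded capacity in that case.

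\end{document}
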